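# Tight Hoare-Query Bounds for Polynomial-Length Invariant Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-based verification algorithms such as IC3/PDR learn about a transition relation by asking whether Hoare triples are valid. Feldman, Immerman, Sagiv and Shoham (POPL 2020) proved that $2^{\Omega(n)}$ such queries are needed to decide whether a system with $n$ Boolean variables has a CNF inductive invariant with $p(n)$ clauses. Their argument gives a bound of order $2^{n/2}$, for deterministic algorithms and transition relations that may be exponentially long.

We show that for every polynomial $p(n)\ge 6n$ the query complexity is $\Theta(4^n)$. Up to a constant factor, no algorithm beats testing every pair of states. The lower bound holds for randomized algorithms, for systems of size $O(n^2)$, and with interpolation queries of unlimited depth.

We then show that, for systems of unrestricted size, the base 4 survives approximation. Let $s\ge p$ be polynomials. Distinguishing systems that have a $p$-clause invariant from systems that have no $s$-clause invariant takes $4^n/\mathrm{poly}(n)$ queries if $p\ge n^4$, and $4^{n-o(n)}$ queries if $p=\omega(n)$. Safety alone can be decided with $O(n2^n)$ queries, so asking for a short CNF proof nearly squares the cost.

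Finally, we settle a conjecture of Feldman et al. about succinct systems. It is false for the class it concerns, although the general lower bound it was meant to yield is true.

## 1 Introduction

An inductive invariant proves that a transition system is safe. It is a set of states that contains the initial states, avoids the bad ones, and is left by no transition. IC3/PDR [Bradley 2011; Eén et al. 2011], interpolation [McMillan 2003] and ICE learning [Garg et al. 2014] search for invariants by repeatedly calling a SAT solver. We determine how many calls a black-box search needs in the worst case, in the framework of Feldman et al. [2020].

**Short invariants.** In *polynomial-length inference* we are given a system with $n$ variables and must decide whether it has an invariant with at most $p(n)$ clauses. A user would often accept a somewhat longer invariant. We therefore also study *$(p,s)$-inference*, in which the algorithm must accept if $p$ clauses suffice and reject if $s$ clauses do not.

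**Hoare queries.** The algorithm sees the initial and bad states, but not the transition relation $\delta$. It may choose any formulas $\alpha,\beta$ and ask whether $\{\alpha\}\delta\{\beta\}$ is valid. Only queries are counted. The main theorem of Feldman et al. is that polynomial-length inference needs $2^{\Omega(n)}$ queries. Their proof encodes a quantified Boolean formula in the system and yields order $2^{n/2}$. To our knowledge this bound has not been improved. Later work gave upper bounds under structural assumptions (§7).

**Results.** Listing the reachable states takes $O(n2^n)$ queries, and reading all of $\delta$ takes $4^n$. This raises two questions.

1. Where between $2^{n/2}$ and $4^n$ does polynomial-length inference lie?
2. Does the answer change if the invariant may be polynomially longer than necessary?

We find that reading all of $\delta$ is optimal, and that it stays nearly optimal under polynomial slack. All our lower bounds hold for randomized, computationally unrestricted algorithms. In detail:

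- For polynomials $p\ge 6n$, polynomial-length inference has query complexity $\Theta(4^n)$, even on systems of size $O(n^2)$. For $p\ge n$ it needs $\Omega(4^n/n)$ queries. Both lower bounds allow interpolation queries of any depth, whereas the earlier bound allowed polynomial depth (§4).
- For $n^4\le p\le s$, $(p,s)$-inference needs $4^{\,n-O(\log^2 s/\log p)}$ queries. For $p=\omega(n)$ and polynomial $s\ge p$ it needs $4^{n-o(n)}$. These bounds do not restrict the size of the system (§5).
- For $p\le s\le 2^n$, a randomized algorithm solves $(p,s)$-inference with $O(n^2p\,4^n/(s-p+1))$ queries. When $p\ge n$ and any invariant is acceptable, the complexity is $2^n$ up to a factor $O(n)$ (§6).
- Feldman et al. conjectured that their own hard class remains hard when complexity is measured in the size of the system and queries are polynomially long. We refute this (Appendix A).

## 2 Overview

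A failed Hoare query can be explained by a single transition. Suppose that a system has no short invariant, but acquires one when any of $M$ disjoint sets of transitions is deleted. An algorithm must then confirm that each set is present, and a query confirms at most one of them. Our task is to make $M$ close to $4^n$.

### 2.1 Example: A System in Which Every Transition Matters

Each clause of an invariant excludes a subcube of states. Take two copies $A,B$ of $\{0,1\}^{2t}$ with $t\ge2$, placed so that no excluded cube can meet both.

- In $A$, the zero vector is initial and the vectors of weight above $t$ are bad.
- In $B$, the vectors of weight above $t$ are initial and the unit vectors are bad.
- There is a transition from every weight-$t$ vector of $A$ to every weight-$t$ vector of $B$.

An excluded cube in $A$ avoids zero, so it fixes some coordinate to 1. Choose one such coordinate for each cube. The invariant contains every vector that vanishes on the chosen coordinates. Hence $A$ needs at least $t$ cubes, and with exactly $t$ the invariant contains a vector of weight $t$.

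An excluded cube in $B$ contains the bitwise OR of its unit vectors, so it has at most $t$ of them. Hence $B$ needs at least two cubes, and with exactly two a vector of weight $t$ is excluded. It follows that there is no invariant with $t+2$ clauses.

Now fix vectors $a,b$ of weight $t$, and let $\bar b$ be the complement of $b$. In $A$, exclude $\{x_i=1\}$ whenever $a_i=0$. In $B$, exclude $\{x\le b\}$ and $\{x\le\bar b\}$, with the coordinatewise order. This candidate has $t+2$ clauses, and only the transitions $a\to b$ and $a\to\bar b$ violate it. Thus $M=\binom{2t}{t}^2/2$, which is $\Omega(4^n/n)$ when $n=2t+O(1)$. In §4 we remove the factor $n$.

### 2.2 Allowing Longer Invariants

The example is fragile, since one more clause repairs the candidate. A robust example must also withstand conjunctions of many candidates and disjunctions of a few, because these still have polynomial length.

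In §5, each state describes a subset of a universe of almost $4^n$ points. The initial states describe the empty set, the bad states describe the whole universe, and a transition may add at most one point. Each point $\omega$ gives a short candidate, "$\omega$ is not in the set", and no transition violates two candidates.

A parity encoding forces any short invariant to depend on only a few of the pieces from which the sets are built. Hashing then isolates a single point on which the invariant depends. A transition that adds this point violates the invariant.

## 3 Background

### 3.1 Transition Systems and Inductive Invariants

A *state* is an element of $\{0,1\}^n$, and we identify formulas with the sets they define. A *transition system* is a triple $(\mathit{Init},\delta,\mathit{Bad})$ of two sets of states and a binary relation $\delta$ on states. Its *size* is the total length of the three formulas. An *(inductive) invariant* is a set $I\supseteq\mathit{Init}$ that is disjoint from $\mathit{Bad}$ and closed under $\delta$. A system has an invariant iff it is *safe*, meaning that no bad state is reachable.

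States outside $I$ are *excluded*. A *cube* is a set obtained by fixing some coordinates. Cubes are closed under bitwise AND and OR. We write $I\in\mathrm{CNF}_t$ if $I$ has a CNF with at most $t$ clauses, or equivalently, if the excluded states are a union of at most $t$ cubes. The subclass $\text{Mon-CNF}_t$ uses only negative literals. Logarithms are binary.

**Definition 3.1 ($(p,s)$-Inference).** Let $1\le p\le s$. Given a system, answer *yes* if it has an invariant in $\mathrm{CNF}_p$, and *no* if it has none in $\mathrm{CNF}_s$. Otherwise either answer is allowed.

For polynomial $p$, the case $s=p$ is the polynomial-length inference problem of Feldman et al. [2020, §4]. The case $s=2^n$ is their promise variant.

### 3.2 Inference with Queries

An algorithm receives $\mathit{Init}$ and $\mathit{Bad}$, and accesses $\delta$ through an oracle. The *Hoare query* $\mathcal H(\alpha,\beta)$ *fails* if some transition leads from $\alpha$ to $\neg\beta$, and *succeeds* otherwise. After a failure, $2n$ further queries find such a transition by fixing its bits one at a time.

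An *interpolation query* $(\alpha,\beta,k_1,k_2)$ has *depth* $k_1+k_2$. It fails if a trace of $k_1+k_2$ transitions leads from $\alpha$ to $\neg\beta$. Otherwise it returns an *interpolant*: a formula $\rho$ such that all $k_1$-step traces from $\alpha$ end in $\rho$, and all $k_2$-step traces from $\rho$ end in $\beta$. As in Feldman et al., the algorithm must work however the oracle chooses interpolants.

Algorithms may be randomized, with error at most $1/3$ on each input. We count queries in the worst case, and restrict neither computation nor the length of queries.

Lower bounds for $(p,s)$-inference also apply to search. Suppose that $Q$ queries suffice to output an invariant in $\mathrm{CNF}_s$ whenever one in $\mathrm{CNF}_p$ exists. Stopping after $Q$ queries and checking the output solves $(p,s)$-inference with $Q+1$ queries.

## 4 The Information Complexity of Polynomial-Length Inference

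One query for each pair of states determines $\delta$, so $4^n$ queries always suffice. This section proves the matching lower bound.

**Theorem 4.1.** *Consider any randomized algorithm for $(p,p)$-inference that uses Hoare queries or interpolation queries of arbitrary depth.*

*(a) If $6n\le p\le 2^{n-6}$, it makes at least $4^{n-12}/3$ queries, even on systems of size $O(n^2)$.*

*(b) If $n\le p\le 2^{n-6}$, it makes $\Omega(4^n/n)$ queries.*

*In particular, for every polynomial $p\ge 6n$, the deterministic and randomized query complexities of polynomial-length inference are both $\Theta(4^n)$.*

### 4.1 Deleting Transitions

The following lemma is the block sensitivity argument of Nisan [1991], applied to these oracles. Feldman et al. also use the fact that a failed query has a single witness.

**Lemma 4.2.** *Let $(\mathit{Init},\delta,\mathit{Bad})$ be a no-instance of a decision problem. Let $E_1,\dots,E_M\subseteq\delta$ be pairwise disjoint sets such that every $(\mathit{Init},\delta\setminus E_j,\mathit{Bad})$ is a yes-instance. Then every randomized algorithm needs at least $M/3$ Hoare queries on these systems.*

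*It needs at least $M/(3d)$ interpolation queries if $d\ge1$ bounds either the depth of its queries or the length of all traces of $\delta$. Both bounds hold even if failed queries return a counterexample.*

*Proof.* Treat Hoare queries as having depth $d=1$. Let each failed query return its lexicographically first counterexample trace. A query that succeeds on $\delta$ also succeeds on $\delta\setminus E_j$, and an interpolant for $\delta$ remains valid. Let the oracle return the same interpolant in both cases.

Fix the coins of an algorithm that makes at most $Q$ queries, and run it on $\delta$. The counterexamples contain at most $dQ$ transitions, so they meet at most $dQ$ of the sets $E_j$. For every other $j$, the run on $\delta\setminus E_j$ is identical. Averaging the probability of answering *yes* over the coins and a uniform $j$ gives $2/3\le 1/3+dQ/M$. ∎

### 4.2 A Hard Class of Transition Systems

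**Sheets.** Reserve five variables as a *label*. A *sheet* is a cube that fixes the label to a value of even weight, and possibly fixes some other variables to 0. Different sheets use different labels, of which 16 are available. All states outside the sheets are initial. A cube with a free label bit contains a state whose label has odd weight. Therefore every cube that avoids $\mathit{Init}$ lies within a single sheet.

**Padding.** For $0\le j\le 2^{n-6}$, consider an extra sheet $\{0,1\}^{n-5}$ without transitions. Its first $j$ vectors of even weight are bad and all others are initial. No two of these bad states are adjacent, so each needs its own cube. Adding the sheet raises the least number of clauses of an invariant by exactly $j$.

**The system.** Let $k=\lfloor (n-11)/2\rfloor\ge1$ and $h=k+2$. For $w\in\{0,1\}^k$, let $\hat w=11w\in\{0,1\}^h$. Put
$$W=\{(\hat u,\hat v): u,v\in\{0,1\}^k\}\subseteq\{0,1\}^{2h}.$$

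We use a sheet $A\cong\{0,1\}^{2h}$ and a sheet $B\cong\{0,1\}^2\times\{0,1\}^{2h}$. The first two bits divide $B$ into faces $B_{00},B_{01},B_{10},B_{11}$. Call $A$, $B_{01}$ and $B_{10}$ the *panels*. Each panel $P$ has two *choice sheets* $C^1_P,C^2_P\cong\{0,1\}^k\times\{0,1\}^k$. We write $P(x)$ for the state $x$ of $P$, and likewise for other faces and sheets. Let $e_l$ denote a unit vector.

1. The initial states within the sheets are the zero vector of every panel and choice sheet, and the unit vectors of $B_{11}$.
2. The *anchors* are the unit vectors of the panels and the states $(e_l,e_l)$ of the choice sheets. The bad states are the anchors, together with $B_{01}(x)$ and $B_{10}(x)$ for $x\in W$.
3. For every panel $P$ and every $w\in\{0,1\}^k$, there are transitions $C^1_P(w,\bar w)\to P(\hat w,0)$ and $C^2_P(w,\bar w)\to P(0,\hat w)$.
4. For all $a,b\in W$, there is a transition $A(a)\to B_{11}(b)$.

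The number of anchors is $N=6k+6h=12k+12$.

**Lemma 4.3.** *The system has no invariant in $\mathrm{CNF}_{N+1}$.*

*Proof.* Consider a cube that avoids $\mathit{Init}$ and contains an anchor. If it contains $B_{01}(e_l)$, it cannot meet $B_{10}$. Otherwise both face bits would be free, and it would contain the initial state $B_{11}(e_l)$. The same holds with the two panels exchanged. Also, two anchors of the same panel or choice sheet have the initial zero vector as their AND. So the cube contains only one anchor, and meets no panel that does not contain that anchor.

Suppose that an invariant excludes a union of at most $N+1$ cubes. For each anchor choose a cube containing it. These $N$ *anchored* cubes are distinct, so there is at most one other cube, the *spare*.

*Claim.* If neither choice sheet of a panel $P$ contains a spare cube, then some $P(x)$ with $x\in W$ lies in no anchored cube.

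In a choice sheet of $P$, the cube anchored at $(e_l,e_l)$ avoids zero. It therefore fixes to 1 the $l$-th coordinate of the first half or of the second half. Set $w_l=0$ in the first case and $w_l=1$ otherwise. Then $(w,\bar w)$ lies in no cube. By item 3, the invariant contains $P(\hat u,0)$ and $P(0,\hat v)$ for some $u,v$.

An anchored cube meeting $P$ contains some $P(e_l)$, so among the $2h$ coordinates it fixes none but $l$ to 1. If it contained $P(\hat u,\hat v)$, it would also contain the state obtained by zeroing the half that does not contain $l$. That state is in the invariant, a contradiction. This proves the claim.

A spare cube lies in only one sheet, so the claim applies to at least one of $B_{01}$ and $B_{10}$. The state it provides is bad. Hence the spare cube exists and lies in $B$, and the claim applies to all three panels.

It follows that the spare cube contains some $B_{01}(b)$ with $b\in W$ and also meets $B_{10}$. So it contains $B_{11}(b)$. Meanwhile some $A(a)$ with $a\in W$ lies in no cube. The transition $A(a)\to B_{11}(b)$ leaves the invariant, a contradiction. ∎

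**Lemma 4.4.** *For all $a,b\in W$, deleting the transition $A(a)\to B_{11}(b)$ gives a system with an invariant in $\mathrm{CNF}_{N+1}$.*

*Proof.* Give the panel $A$ the target $a$, and the other two panels the target $b$. For a panel $P$ with target $x=(\hat w^1,\hat w^2)$, exclude the following cubes.

In $C^i_P$, with coordinates $(u,v)$, exclude $\{u_l=1\}$ if $w^i_l=0$ and $\{v_l=1\}$ if $w^i_l=1$. These $k$ cubes cover the anchors and avoid zero. The only remaining state of the form $(w,\bar w)$ has $w=w^i$.

In $P$, with coordinates $z$, exclude $\{z_l=1\}$ whenever $x_l=0$. In each half of $x$, arrange the positions holding a 1 in a cycle; there are at least two of them. Exclude $\{z_l=1,\ z_{l'}=0\}$ whenever $l'$ follows $l$ in such a cycle. These $2h$ cubes leave exactly $\{0,\hat w^1\}\times\{0,\hat w^2\}$, which contains no unit vector and meets $W$ only in $x$.

Finally, exclude the cube $\{0,1\}^2\times\{b\}$ of $B$. The $N+1$ cubes cover $\mathit{Bad}$ and avoid $\mathit{Init}$. The transitions of item 3 stay within the remaining set. Among those of item 4, only the deleted one leaves it. ∎

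### 4.3 Proof of the Lower Bound

*Proof of Theorem 4.1.* For (a), the hypothesis implies $n\ge13$, so $k\ge1$. Since $N+1\le 6n\le p$, we can pad with $j=p-N-1$. By Lemmas 4.3 and 4.4, the hypothesis of Lemma 4.2 holds with
$$M=|W|^2=16^k\ge 4^{n-12}.$$
No state has both an incoming and an outgoing transition, so we may take $d=1$.

The transition relation is a fixed Boolean combination of tests that compare a vector with a constant, another vector, or its complement. It has size $O(n)$, also after a deletion. The initial and bad sets additionally use parity, order comparison with a constant, and lists of $O(n)$ states. They have size $O(n^2)$.

For (b), place the example of §2.1 on two sheets with $t=\lfloor(n-5)/2\rfloor$, and pad with $j=p-t-2$. Lemma 4.2 applies with $d=1$ and $M=\binom{2t}{t}^2/2=\Omega(4^n/n)$. ∎

## 5 The Information Complexity of Approximate-Length Inference

We now allow a large gap between $p$ and $s$.

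**Theorem 5.1.** *Every randomized Hoare-query algorithm for $(p,s)$-inference makes at least*

*(a) $4^{\,n-O(\log^2 s/\log p)}$ queries if $n^4\le p\le s$, where the implied constant is absolute;*

*(b) $4^{\,n-o(n)}$ queries if $p=\omega(n)$ and $p\le s\le n^{O(1)}$.*

The bound in (a) is $4^n/\mathrm{poly}(n)$ for polynomial $s$, and it is $4^{n-o(n)}$ for $s=2^{o(\sqrt n)}$. The proof goes through Lemma 4.2, so allowing interpolation queries of depth $d$ lowers the bounds by a factor of at most $d$. Both parts follow from one construction.

**Proposition 5.2.** *There is a constant $C$ with the following property. Let $n,s\ge2$ and $\mu,\gamma\ge1$ be integers with $\mu\ge\max(\log n,\log s,\gamma)$. Put $R=\lfloor(\log s)/\gamma\rfloor+1$, and assume $CR\mu\le n$. Then some system with $n$ variables satisfies both of the following.*

1. *It has at least $4^{\,n-CR\mu}$ pairwise disjoint sets of transitions, each of whose deletion creates an invariant with at most $C(n/\mu)^3(n+R2^\gamma)$ clauses.*
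2. *It has no invariant in $\mathrm{CNF}_s$.*

### 5.1 A System That Grows a Set

Let $k=r\mu\le n$, where the positive integer $r$ is fixed below. Let $q=\lceil(2n+4)/\mu\rceil$, so that $q\ge2$ and $q,r=O(n/\mu)$.

**Buckets.** Given functions $h_1,\dots,h_q:\{0,1\}^k\to\{0,1\}^{2\mu+2}$, a *bucket* is a set $h_i^{-1}(v)$. We distinguish buckets by their names $(i,v)$. The next lemma is the standard unique-neighbor property of random bipartite graphs [see Hoory et al. 2006].

**Lemma 5.3.** *The functions can be chosen so that every nonempty $U\subseteq\{0,1\}^k$ that meets at most $2^\mu$ buckets meets some bucket in exactly one element.*

*Proof.* Choose the functions uniformly at random. Fix $U$ of size $t\le2^\mu$, and reveal the $qt$ values $h_i(u)$ in turn. Each repeats an earlier value of the same function with conditional probability at most $2^{-\mu-2}$. So the probability of at least $qt/2$ repetitions is at most
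$$2^{qt}\,2^{-(\mu+2)qt/2}=2^{-\mu qt/2}\le2^{-(n+2)t}.$$
There are at most $2^{nt}$ sets of size $t$, and $\sum_{t\ge1}4^{-t}<1$. Hence for some choice of functions, every $U$ with $1\le|U|\le2^\mu$ meets more than $q|U|/2$ buckets.

In particular, a set with at least $2^\mu$ elements meets more than $2^\mu$ buckets. A set $U$ as in the statement is therefore smaller than $2^\mu$. It has $q|U|$ incidences with more than $q|U|/2$ buckets, so one of these buckets contains exactly one of its elements. ∎

Fix such functions, and from now on also count $\{0,1\}^k$ itself as a bucket. The lemma remains true, and every vector lies in $q+1$ buckets.

**Atoms.** The universe is $\Omega=\{0,1\}^k\times\{0,1\}^k$. For a point $(a,b)$, split each of $a$ and $b$ into $r$ blocks of $\mu$ bits. We write $a_i$ for block $i$ and $a_{<i}$ for the blocks before it. In this section vectors and blocks are compared as binary integers. For $G\subseteq\Omega$, let $G[\varphi]$ be the set of $(a,b)\in G$ that satisfy $\varphi$.

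A *box* is a product $g\times g'$ of two buckets. In particular, $\Omega$ is a box. An *atom* is a box $G$, or a set $G[a_i=v]$ or $G[b_i=v]$ for a box $G$. Atoms are also distinguished by their names, which take $O(\mu)$ bits. Each point lies in $(q+1)^2$ boxes and $(q+1)^2(2r+1)$ atoms.

**Tails.** A *tail* is the empty set or a set of one of the following forms:

- (T1) $G[a\ge x]$ or $G[b\ge x]$, for an atom $G$;
- (T2) $G[\,b_{<i}=x_{<i}\wedge(b_i=x_i\vee b_i\notin J)\,]$, for a box $G$;
- (T3) $G[\,a_{<i}\ne x_{<i}\vee a_i\notin J\,]$, for a box $G$.

Here $x\in\{0,1\}^k$, $1\le i\le r$, and $J=[y,z]$ is an interval of block values. The condition $v\notin J$ means $v<y$ or $v>z$. Every atom is a tail, by (T1) with $x=0$.

**States.** A state has $R$ *slots* and the description of one tail.

A slot consists of a field for the name of an atom and $\gamma+1$ further bits. It *holds* the named atom if the name is valid and the entire slot has even weight. Otherwise it is *empty*. Thus each atom is held by exactly $2^\gamma$ slot values, and flipping any bit of a nonempty slot empties it.

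The tail is described by separate fields for its form, the name of $G$, and $i,x,y,z$. Fields that the form does not use are ignored, and invalid descriptions stand for $\emptyset$.

Apart from $x$, all the fields of a state fit in $O(R\mu)$ bits, independently of $k$. Choose $r$ as large as possible so that everything fits in $n$ bits, and ignore any leftover bits. For large enough $C$ we have $r\ge1$ and $k\ge n-CR\mu$.

**The system.** A state $\sigma$ *denotes* the set $S(\sigma)\subseteq\Omega$, the union of its tail and the atoms that its slots hold. Define
$$\mathit{Init}=\{\sigma:S(\sigma)=\emptyset\},\qquad \mathit{Bad}=\{\sigma:S(\sigma)=\Omega\},$$
$$\delta=\{(\sigma,\sigma'):|S(\sigma')\setminus S(\sigma)|\le1\}.$$

### 5.2 Each Deletion Creates a Short Invariant

*Proof of Proposition 5.2(1).* For $\omega\in\Omega$ let
$$E_\omega=\{(\sigma,\sigma'):S(\sigma')\setminus S(\sigma)=\{\omega\}\},\qquad I_\omega=\{\sigma:\omega\notin S(\sigma)\}.$$
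The $4^k$ sets $E_\omega$ are pairwise disjoint. The set $I_\omega$ contains $\mathit{Init}$ and avoids $\mathit{Bad}$, and every transition leaving it belongs to $E_\omega$. So $I_\omega$ is an invariant for $\delta\setminus E_\omega$.

It remains to cover by cubes the states that $I_\omega$ excludes. Write $\omega=(a,b)$. The condition that some slot holds an atom containing $\omega$ is a union of $R(q+1)^2(2r+1)2^\gamma$ cubes.

For the condition that the tail contains $\omega$, fix its form, the name of $G\ni\omega$, and, in (T2) and (T3), the index $i$. There are $O(q^2r)$ choices. What remains is one of these conditions on the fields $x,y,z$:

- (T1) $x\le a$, or respectively $x\le b$;
- (T2) $x_{<i}=b_{<i}\wedge(x_i=b_i\vee y>b_i\vee z<b_i)$;
- (T3) $x_{<i}\ne a_{<i}\vee y>a_i\vee z<a_i$.

Equality with a constant is one cube. Any other comparison of an $\ell$-bit field with a constant is a union of at most $\ell+1$ cubes. Each condition therefore takes $O(n)$ cubes. The total is $O(q^2r(n+R2^\gamma))$, as required. ∎

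### 5.3 The Full System Has No Short Invariant

Throughout this subsection, assume for contradiction that $I\in\mathrm{CNF}_s$ is an invariant for $\delta$.

Let $F$ be a set of at most $R$ atoms and let $X$ be a tail. The pair $(F,X)$ denotes $X\cup\bigcup F$, and some state denotes this same set. States that denote the same set have transitions to each other, so $I$ excludes all of them or none. We may therefore speak of *excluded pairs*. Closure under $\delta$ gives:

$(\ast)$ *If $(F,X)$ is excluded, and its set has at most one point outside the set of $(F',X')$, then $(F',X')$ is excluded.*

Call $F$ *minimal for $X$* if $(F,X)$ is excluded but $(F',X)$ is not excluded for any $F'\subsetneq F$. An atom is *essential* if it belongs to a set that is minimal for $\emptyset$, and *inessential* otherwise. The box $\Omega$ is essential, because bad states are excluded and initial states are not.

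**Lemma 5.4.** *For every tail $X$, each set that is minimal for $X$ has at most $R-1$ atoms. There are at most $s$ essential atoms.*

*Proof.* Fix a description of $X$, an empty slot value, and the leftover bits. For each $F$ minimal for $X$, place its atoms in a fixed order in the first $|F|$ slots, and give the other slots the empty value. This can be done in $2^{\gamma|F|}$ ways, and all the resulting states are excluded.

A cube of excluded states that contains one of them must fix every bit of the first $|F|$ slots. Otherwise it would contain a state with one of these slots emptied, contradicting minimality.

Suppose that one cube contains two of the states, arising from $F$ and $F'$ with $|F|\le|F'|$. They agree on the first $|F|$ slots, so $F\subseteq F'$. By minimality $F=F'$, and the two states are equal. Hence
$$\sum_{F\text{ minimal for }X}2^{\gamma|F|}\le s.$$
This gives $|F|\le(\log s)/\gamma$, which is the first assertion. The second follows by taking $X=\emptyset$ and using $|F|\le2^{\gamma|F|}$. ∎

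The first assertion means that a slot can always be freed. We can thus discard an excluded set piece by piece, even if there are exponentially many pieces.

**Definition 5.5 (Descent).** A *descent* from an atom $G$ is a sequence of tails $G=X_0,X_1,\dots,X_t=\emptyset$ in which each $X_j\setminus X_{j+1}$ either has at most one point or is contained in an inessential atom. The tails need not be nested.

**Lemma 5.6.** *No essential atom has a descent.*

*Proof.* Let $G\in F$, where $F$ is minimal for $\emptyset$, and suppose that $X_0,\dots,X_t$ is a descent from $G$. Let $\mathcal F$ consist of $F\setminus\{G\}$ and all inessential atoms. We show by induction that $\mathcal F$ has a subset $F_j$ that is minimal for $X_j$.

The pair $(F\setminus\{G\},X_0)$ denotes the same set as $(F,\emptyset)$. It is therefore excluded, and a minimal subset of $F\setminus\{G\}$ serves as $F_0$.

Suppose that $F_j$ is given. If $X_j\setminus X_{j+1}$ has at most one point, then $(F_j,X_{j+1})$ is excluded by $(\ast)$. Otherwise the difference lies in an inessential atom $H$. By Lemma 5.4, $F_j\cup\{H\}$ has at most $R$ atoms, and $(F_j\cup\{H\},X_{j+1})$ is excluded by $(\ast)$. In either case, pass to a minimal subset to obtain $F_{j+1}$.

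Now $F_t$ is minimal for $\emptyset$, so all its atoms are essential. Hence $F_t\subseteq F\setminus\{G\}$, contradicting the minimality of $F$. ∎

Call the sets $G[a=x]$ the *rows* of $G$, and the sets $G[b=x]$ its *columns*.

**Corollary 5.7.** *Every essential atom has a nonempty row that is contained in no inessential atom. The same holds for columns.*

*Proof.* Otherwise the tails $G[a\ge0],G[a\ge1],\dots,G[a\ge2^k-1],\emptyset$ form a descent. For columns, use $b$ in place of $a$. ∎

*Proof of Proposition 5.2(2).* We construct an essential box that has a descent.

*Isolating a row.* Let $U$ be the set of $x\in\{0,1\}^k$ for which there is a bucket $g'$ such that $g\times g'$ is essential for every bucket $g\ni x$.

Consider an essential atom of the form $g\times g'$ or $(g\times g')[a_i=v]$. Its nonempty rows have the form $\{x\}\times g'$. By Corollary 5.7, one of them is contained only in essential atoms, and then $x\in U$. Thus:

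(i) *Every essential atom of these forms contains a point whose first coordinate is in $U$.*

Applying (i) to $\Omega$ shows that $U\ne\emptyset$. Every bucket that meets $U$ is the first factor of an essential box. By Lemma 5.4, there are at most $s\le2^\mu$ such buckets. By Lemma 5.3, we can fix a bucket $g$ with $g\cap U=\{a^*\}$.

*Isolating a column.* For this fixed $g$, let $V$ be the set of $x$ such that $g\times g'$ is essential for every bucket $g'\ni x$. The nonempty columns of $g\times g'$ and of $(g\times g')[b_i=v]$ have the form $g\times\{x\}$. So Corollary 5.7 gives:

(ii) *Every essential atom of the form $g\times g'$ or $(g\times g')[b_i=v]$ contains a point whose second coordinate is in $V$.*

Since $a^*\in g\cap U$, some box with first factor $g$ is essential. Hence $V\ne\emptyset$. Every bucket that meets $V$ is the second factor of an essential box, so there are at most $s$ of them. By Lemma 5.3, we can fix a bucket $g'$ with $g'\cap V=\{b^*\}$.

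Let $G=g\times g'$. This box is essential because $b^*\in g'\cap V$. By (i), the atom $G[a_i=v]$ is inessential whenever $v\ne a^*_i$. By (ii), the atom $G[b_i=v]$ is inessential whenever $v\ne b^*_i$.

*The descent.* It has three stages.

1. Use the tails (T2) with $x=b^*$. For $i=1,\dots,r$ in turn, enlarge $J$ one value at a time from $\{b^*_i\}$ to the full range. Round $i$ leads from $G[b_{<i}=b^*_{<i}]$ to $G[b_{\le i}=b^*_{\le i}]$. Each step removes only points of one atom $G[b_i=v]$ with $v\ne b^*_i$. The stage leads from $G$ to $G[b=b^*]$.
2. Pass to $G[a\ne a^*]$, which is the tail (T3) with $x=a^*$, $i=r$ and $J=\{a^*_r\}$. This removes only the point $(a^*,b^*)$.
3. Use the tails (T3) with $x=a^*$. For $i=r,\dots,1$ in turn, enlarge $J$ one value at a time from $\{a^*_i\}$ to the full range. Round $i$ leads from $G[a_{\le i}\ne a^*_{\le i}]$ to $G[a_{<i}\ne a^*_{<i}]$. Each step removes only points of one atom $G[a_i=v]$ with $v\ne a^*_i$. The stage ends at $\emptyset$.

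This contradicts Lemma 5.6. ∎

### 5.4 Proof of the Lower Bound

*Proof of Theorem 5.1.* We may assume that $n$ is large. Whenever Proposition 5.2 applies and its clause bound is at most $p$, Lemma 4.2 gives a lower bound of $4^{\,n-CR\mu}/3$.

For (a), take $\mu=\lceil\log s\rceil$ and $\gamma=\lfloor(\log p)/4\rfloor$. Then $R\le2\mu$ and $R\mu=O(\log^2s/\log p)$. If $CR\mu>n$, the asserted bound is trivial. Otherwise, since $n^4\le p$, the clause bound is at most
$$\frac{C\,(n^4+Rn^3p^{1/4})}{\mu^3}\le\frac{Cp\,(1+R)}{\mu^3}\le p.$$

For (b), take $\gamma=\lfloor(\log n)/2\rfloor$, so that $R=O(1)$ and $R2^\gamma=O(n)$. Let $t=\min((p/n)^{1/4},\sqrt n)$, which tends to infinity, and take $\mu=\lceil n/t\rceil$. Then $\mu\ge\sqrt n\ge\max(\log n,\log s,\gamma)$ and $R\mu=o(n)$. The clause bound is $O(t^3n)=o(p)$. ∎

## 6 Inference with Long Invariants

A larger $s$ does save queries, and the cost eventually falls to about $2^n$.

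Both upper bounds below use a simple *search* from a set of states. Maintain the set $Y$ of visited states. While $\mathcal H(Y,Y)$ fails, find a transition leaving $Y$, record it, and add its target to $Y$. This takes $O(n2^n)$ queries, and the recorded transitions contain a path from the starting set to each state reachable from it.

**Theorem 6.1.** *For $1\le p\le s\le2^n$, a randomized, computationally unrestricted algorithm solves $(p,s)$-inference with $O(n^2p\,4^n/(s-p+1))$ Hoare queries.*

*Proof.* Run one search from $\mathit{Init}$, and one from each of
$$T=\lceil2^n(2np+2)/(s-p+1)\rceil$$
independent uniform states. Answer *yes* iff the recorded transitions admit an invariant in $\mathrm{CNF}_p$. The number of queries is as stated, and yes-instances are always accepted.

Suppose that there is no invariant in $\mathrm{CNF}_s$. Fix $I\in\mathrm{CNF}_p$ that contains $\mathit{Init}$ and avoids $\mathit{Bad}$. Let $L$ be the set of states of $I$ from which a state outside $I$ is reachable. If $L$ meets $\mathit{Init}$, the first search records a transition leaving $I$.

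Otherwise $I\setminus L$ is an invariant with at most $p+|L|$ clauses, so $|L|\ge s-p+1$. A search from any state of $L$ records a transition leaving $I$. Thus $I$ survives with probability at most $e^{-2np-2}$. There are at most $(3^n+1)^p\le4^{np}$ candidates, so the error probability is at most $e^{-2}<1/3$. ∎

**Corollary 6.2.** *Fix an integer $c\ge2$. If $p\ge n^4$ and $s=p^c\le2^n$, the randomized query complexity of $(p,s)$-inference is $4^n/s^{\Theta(1)}$.*

*Proof.* Theorem 5.1(a) gives the lower bound $4^{\,n-O(c\log s)}$. Since $n^2p\le s^{3/4}$, Theorem 6.1 gives the upper bound $O(4^n/s^{1/4})$. ∎

Feldman et al. also prove their bound for every class of target invariants that contains $\text{Mon-CNF}_n$. This includes the class of all formulas, for which inference is just safety. In that generality the correct base is 2.

**Theorem 6.3.** *Distinguishing systems with an invariant in $\text{Mon-CNF}_n$ from unsafe systems takes at least $(2^n-1)/3$ Hoare queries, even for randomized algorithms on systems of size $O(n^2)$. Safety can be decided deterministically with $O(n2^n)$ Hoare queries.*

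*Proof.* The upper bound is one search from $\mathit{Init}$.

For the lower bound, take the counter with initial state $0$, bad state $2^n-1$, and transitions $v\to v+1$ for $0\le v<2^n-1$. It is unsafe and has size $O(n^2)$. Deleting $v\to v+1$ makes the numerical constraint $x\le v$ an invariant.

As Feldman et al. observed, such constraints lie in $\text{Mon-CNF}_n$. For each bit position $i$ with $v_i=0$, take the clause $\neg x_i\vee\bigvee_j\neg x_j$, where $j$ ranges over the more significant positions with $v_j=1$. Now apply Lemma 4.2. ∎

## 7 Related Work

***Complexity of invariant inference.*** Lahiri and Qadeer [2009] studied the computational complexity of inferring propositional invariants. The problem and the query models used here are due to Feldman et al. [2020]. Our relation in §5 is related to their *maximal systems*, which contain all transitions that respect one candidate. Ours contains all transitions that respect all but at most one candidate of a large family.

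Subsequent work bounded the number of SAT calls under the fence condition [Feldman et al. 2021; Feldman and Shoham 2022] and analyzed PDR through the monotone theory [Feldman et al. 2022]. These upper bounds depend on additional structure, so they are compatible with our worst-case results.

***Learning with queries.*** The size of certificates that no short formula fits the data governs the query complexity of proper learning [Hellerstein et al. 1996]. Angluin [1990] proves lower bounds by choosing answers that each eliminate few candidates. Our constructions follow these ideas, with transitions in place of labeled examples. They show that certifying the absence of a short invariant can require nearly $4^n$ transitions, although there are only $2^n$ states to label.

***Graphs and set systems.*** A Hoare query is a directed version of the bipartite independent set query, whose use for connectivity is studied by Assadi et al. [2020]. Searching from random roots, as in Theorem 6.1, is a familiar device in reachability algorithms [Ullman and Yannakakis 1991]. Copy $A$ in §2.1 rests on a classical extremal example: complete uniform hypergraphs are critical for vertex cover [Bollobás 1965].

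## 8 Conclusion

For polynomial budgets of at least $6n$ clauses, inference is as expensive as reading the whole transition relation, up to a constant factor. For superlinear budgets, the exponential rate is unchanged when any polynomially longer CNF is accepted. In the worst case, finding a short CNF proof of safety thus takes about the square of the number of queries needed to decide safety.

Three questions remain. First, for polynomial $p$ and superpolynomial $s$, the losses in the exponent in Theorems 5.1 and 6.1 do not match. Second, the systems of §5 use random hash functions, and we have not shown that they have short descriptions. Third, that section relies on the CNF form, and says nothing about algorithms that may output general formulas or circuits.

## Appendix A. Complexity in the Size of the System

Feldman et al. [2020, Appendix B] ask for a lower bound in terms of the size of the system. They show that their hard class $\mathcal P_{\Sigma_2^P}$ can be solved with a number of queries polynomial in this size, if the queries may be exponentially long. They conjecture that with polynomially long queries the number is superpolynomial, even for computationally unrestricted algorithms. This would imply a superpolynomial bound for general systems.

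Theorems 4.1(a) and 6.3 establish that consequence with no limit on the length of queries. The conjecture itself is false, by the sampled-majority technique of Bshouty et al. [1996].

**Proposition A.1.** *Suppose that $\delta$ is a total function, each of whose output bits has a formula of size at most $m$. A deterministic, computationally unrestricted algorithm that is not given $m$ can identify $\delta$ using $\mathrm{poly}(n,m)$ Hoare queries, each of length $\mathrm{poly}(n,m)$.*

*Proof.* Let $f$ be output bit $i$. A formula $\psi$ is equivalent to $f$ iff both $\mathcal H(\psi,x_i)$ and $\mathcal H(\neg\psi,\neg x_i)$ succeed. If one fails, $O(n)$ further queries find a state on which $\psi$ and $f$ differ.

Start with the guess $m'=1$. Let $\mathcal V$ be the set of formulas of size at most $m'$ that agree with the known values of $f$. If $\mathcal V$ is empty, double $m'$. This never happens once $m'\ge m$.

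Otherwise, consider the majority of $8n+1$ independent uniform members of $\mathcal V$. Fix a state on which at least three quarters of $\mathcal V$ agree. By Hoeffding's inequality, the majority disagrees with them there with probability at most $e^{-(8n+1)/8}<2^{-n}$. Hence some such majority $\psi$ agrees with them on all such states, and exhaustive search finds it. Majority has formulas of polynomial size [Valiant 1984], so $\psi$ has size $\mathrm{poly}(n,m')$.

Test $\psi$. Either it is equivalent to $f$, or the counterexample eliminates at least a quarter of $\mathcal V$. Since $\log|\mathcal V|=O(m'\log(2n))$, polynomially many tests identify $f$. Repeat for every output bit. ∎

A system in $\mathcal P_{\Sigma_2^P}$ evaluates a hidden formula $\phi$ on its counter variables. It then applies one of two fixed total updates of polynomial size, according to the result. When its flags have their initial values, the two updates give different successors. Substituting these flag values and the update for a true result into $\delta$ therefore yields a formula for $\phi$ of size $\mathrm{poly}(n,|\delta|)$.

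So Proposition A.1 applies with $m=\mathrm{poly}(n,|\delta|)$. Once $\delta$ is known, inference for any class of target invariants needs no further queries, which refutes the conjecture.
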